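# A SHORT PROOF OF GLOBAL CONVERGENCE FOR METHODS BASED ON CONSERVATIVE CONVEX SEPARABLE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns Svanberg's theorem that the iterates of a conservative convex separable approximation (CCSA) method approach the set of Karush–Kuhn–Tucker points. The setting is that of the original theorem: twice continuously differentiable functions on a box, inequality constraints relaxed by penalized artificial variables, and exactly solved subproblems. The theorem is derived from Taylor's formula and Farkas' lemma by comparing the iterates with a single test point. The proof needs no limiting subproblem, no optimality conditions for the subproblems, and no estimate of the step lengths.

**Key words.** nonlinear programming, conservative approximations, method of moving asymptotes, global convergence

**AMS subject classifications.** 49M37, 65K05, 90C30

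## 1. Introduction

The aim of this note is to give a short and complete proof of the global convergence theorem for CCSA methods, due to Svanberg [11, Theorem 7.1]. Such a method replaces the objective and constraint functions by approximations around the current iterate and solves the resulting subproblem. The solution is accepted if no function is underestimated there. Otherwise, curvature is added to the offending approximations and the subproblem is solved again. For problems of the form (2.1) below, the theorem states that the distance from the iterates to the set of Karush–Kuhn–Tucker (KKT) points tends to zero.

Our proof rests on one estimate. An accepted approximation exceeds the original function by at most $M\|x-x^{(k)}\|^2$, where $x^{(k)}$ is the current iterate and $M$ does not depend on $k$. If a cluster point is not a KKT point, a short step from it improves the objective and all active constraint functions to first order, which outweighs this quadratic error. The end point of the step is then feasible in the accepted subproblem at any nearby iterate. It forces the next objective value below the value at the cluster point, which is impossible for a descent method.

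The proof in [11] goes through eleven lemmas. It extracts three nested subsequences, forms the subproblem belonging to the limits, and identifies its solution by a diagonal argument. Uniqueness of this solution and the KKT theorem under Slater's condition then lead back to the original problem. A variant of the method with a relaxed acceptance test is analyzed in [4].

Other arguments are known for methods whose approximations are upper bounds *everywhere*, as in [7]. They do not apply as stated to CCSA methods, where the bound is tested at one point only, but they suggest two further routes. The first is used for the moving balls method and its generalizations; see [1], [2], and [12]. One shows that the steps tend to zero, that the subproblems have multipliers, and that these are bounded, and then passes to the limit in the KKT conditions of the subproblems. This route can also give rates of convergence, which we do not consider. None of its steps is needed here.

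The second route, due to Razaviyayn [9] (see also [10, Appendix, Part II]), is the closest to ours, and we borrow from it the comparison of the next iterate with a fixed strictly feasible point. There, the comparison serves to show that a cluster point solves a limiting convex subproblem. This requires convergence of the approximations, a convexity argument to pass from strictly feasible points to all feasible points, and finally the KKT theorem for that subproblem. Here, the quadratic bound takes the place of the approximations, and one test point from Farkas' lemma replaces these three steps.

The remaining ingredients also have precedents. Approximations are described through a bound on their error in [3] and [5]. Excluding a cluster point by a uniform decrease near it is classical for methods of feasible directions; see [8] and [13]. The ideas of bounding the curvature parameters and of increasing the artificial variables to gain strict inequalities come from [11, Lemmas 7.2 and 7.3, Proposition 2.4]. They are proved below in the form needed, and no result of [11] is assumed.

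Section 2 states the problem and constructs a descent direction. Sections 3 and 4 define the methods, and section 5 contains the theorem and its proof.

## 2. The problem and its basic properties

Let

$$X=\{x\in\mathbb R^n \mid x_j^{\min}\le x_j\le x_j^{\max},\ j=1,\dots,n\},$$

where $x_j^{\min}<x_j^{\max}$ are real numbers, and let $f_0,\dots,f_m$ be twice continuously differentiable on $X$. We collect $x$ and the artificial variables $y\in\mathbb R^m$ and $z\in\mathbb R$ in one vector $u=(x,y,z)$. Likewise, $u^*=(x^*,y^*,z^*)$, and so on. Put

$$
\begin{aligned}
U&=\{u \mid x\in X,\ y\ge0,\ z\ge0\},\\
F_0(u)&=f_0(x)+a_0z+\sum_{i=1}^m\left(c_iy_i+\tfrac12d_iy_i^2\right),\\
F_i(u)&=f_i(x)-a_iz-y_i,\qquad i=1,\dots,m,
\end{aligned}
$$

where $a_0>0$, and $a_i,c_i,d_i\ge0$ and $c_i+d_i>0$ for $i\ge1$. The problem is

$$
\begin{aligned}
&\text{minimize} && F_0(u)\\
&\text{subject to} && F_i(u)\le0,\quad i=1,\dots,m,\qquad u\in U.
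\end{aligned}
\tag{2.1}
$$

This is problem (2.3) of [11], without the additional assumption made there that $a_ic_i>a_0$ whenever $i\ge1$ and $a_i>0$.

Feasible points exist, since $y$ may be taken large. Moreover, each level set $\{u\in U\mid F_0(u)\le\alpha\}$ is compact, because $X$ is compact and $F_0(u)-f_0(x)\to\infty$ as $\|(y,z)\|\to\infty$ in $U$.

Regard the simple bounds defining $U$ as linear constraints of the form "$\le0$". A *KKT point* is a feasible point at which $-\nabla F_0$ is a nonnegative combination of the gradients of the active constraints, simple bounds included. Gradients are row vectors, and $\|\cdot\|$ is the Euclidean norm.

We use Farkas' lemma (see, e.g., [6]) in the following form: if $b,b_1,\dots,b_p$ are row vectors and $-b$ is not a nonnegative combination of $b_1,\dots,b_p$, then there is a vector $h$ with $bh<0$ and $b_sh\le0$ for $s=1,\dots,p$.

**PROPOSITION 2.1.** *Let $u^*$ be a feasible point of (2.1) which is not a KKT point. Then there is a vector $h$ such that $u^*+th\in U$ for all small $t>0$, and $\nabla F_i(u^*)h<0$ for $i=0$ and for every $i\ge1$ with $F_i(u^*)=0$.*

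*Proof.* Farkas' lemma gives an $h$ with $\nabla F_0(u^*)h<0$ whose product with the gradient of every active constraint is nonpositive. Since the simple bounds are linear, $u^*+th\in U$ for all small $t>0$. Now add $\varepsilon>0$ to every $y$-component of $h$. This keeps $u^*+th$ in $U$, lowers $\nabla F_i(u^*)h$ by $\varepsilon$ for each $i\ge1$, and preserves $\nabla F_0(u^*)h<0$ if $\varepsilon$ is small. $\square$

## 3. Description of the methods

The method starts from any feasible point $u^{(1)}$ of (2.1). In outer iteration $k$, it chooses a closed box $X^{(k)}\subseteq X$ containing $x^{(k)}$. For $\ell=0,1,2,\dots$, it then forms continuous approximations $g_i^{(k,\ell)}$ of $f_i$ on this box, as specified in section 4. With

$$G_i^{(k,\ell)}(u)=F_i(u)+g_i^{(k,\ell)}(x)-f_i(x),\qquad i=0,\dots,m,$$

the subproblem is

$$
\begin{aligned}
&\text{minimize} && G_0^{(k,\ell)}(u)\\
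&\text{subject to} && G_i^{(k,\ell)}(u)\le0,\quad i=1,\dots,m,\qquad u\in U,\quad x\in X^{(k)}.
\end{aligned}
\tag{3.1}
$$

For the same reasons as (2.1), this problem has feasible points and compact level sets, so it has an optimal solution. Let $\hat u^{(k,\ell)}$ be any such solution. It is accepted if

$$g_i^{(k,\ell)}(\hat x^{(k,\ell)})\ge f_i(\hat x^{(k,\ell)}),\qquad i=0,\dots,m. \tag{3.2}$$

In that case $u^{(k+1)}=\hat u^{(k,\ell)}$, and we write $G_i^{(k)}$ for the accepted functions $G_i^{(k,\ell)}$. Otherwise $\ell$ is increased by one, which is called an inner iteration.

## 4. Conditions on the approximations and the parameters

Let $S\subset\mathbb R^n$ be a compact box of vectors with strictly positive components, and define

$$
\begin{aligned}
X(\xi,\sigma)&=\{x\in X\mid |x_j-\xi_j|\le0.9\,\sigma_j,\ j=1,\dots,n\},\\
D&=\{(x,\xi,\sigma)\mid \xi\in X,\ \sigma\in S,\ x\in X(\xi,\sigma)\}.
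\end{aligned}
$$

The set $D$ is compact. In outer iteration $k$, a vector $\sigma^{(k)}\in S$ is chosen by an arbitrary rule, and $X^{(k)}=X(x^{(k)},\sigma^{(k)})$. Hence there is an $r>0$, independent of $k$, such that

$$x\in X\ \text{ and }\ \|x-x^{(k)}\|<r\quad\Longrightarrow\quad x\in X^{(k)}. \tag{4.1}$$

The approximations are

$$g_i^{(k,\ell)}(x)=v_i(x,x^{(k)},\sigma^{(k)})+\rho_i^{(k,\ell)}\,w_i(x,x^{(k)},\sigma^{(k)}),\qquad i=0,\dots,m,$$

where the functions $v_i(x,\xi,\sigma)$ and $w_i(x,\xi,\sigma)$ satisfy the following conditions:

(4.2a) $v_i$, $w_i$, and their first and second derivatives in $x$ are continuous on $D$;

(4.2b) $v_i-f_i$ and $w_i$ vanish at $x=\xi$, together with their gradients in $x$;

(4.2c) $\nabla^2_{xx}w_i$ is positive definite on $D$.

The curvature parameters start from $\rho_i^{(1,0)}=1$. In an inner iteration,

$$
\begin{aligned}
1.1\,\rho_i^{(k,\ell)}\le\rho_i^{(k,\ell+1)}&\le10\,\rho_i^{(k,\ell)} &&\text{if (3.2) fails for the index } i,\\
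\rho_i^{(k,\ell+1)}&=\rho_i^{(k,\ell)} &&\text{otherwise.}
\end{aligned}
\tag{4.3}
$$

When $\hat u^{(k,\ell)}$ is accepted, the next outer iteration begins with

$$\rho_i^{(k+1,0)}=\max\{0.1\,\rho_i^{(k,\ell)},\ \rho_i^{\min}\}, \tag{4.4}$$

where the numbers $\rho_i^{\min}>0$ are fixed.

Every CCSA method of [11], including the globally convergent method of moving asymptotes, fits this description. Conditions (4.2a)–(4.2c) are conditions (4.3a)–(4.3k) of [11] with the convexity of $v_i$ left out, and we do not require separability. These two properties make the subproblems easy to solve but play no part in the proof. The rule (6.2) of [11] replaces a failing $\rho$ by $\min\{10\rho,\,1.1(\rho+\delta)\}$ with some $\delta>0$, and so satisfies (4.3).

## 5. Analysis of global convergence

Let $\Omega$ denote the set of KKT points of (2.1).

**THEOREM 5.1** (Svanberg [11]). *Let a method as in sections 3 and 4 be applied to problem (2.1), under the assumptions of section 2. Then every outer iteration ends after finitely many inner iterations, $\Omega$ is nonempty, and*

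$$\inf_{u\in\Omega}\|u-u^{(k)}\|\to0\quad\text{as }k\to\infty.$$

One lemma is needed.

**LEMMA 5.2.** *Every outer iteration ends after finitely many inner iterations. Further, there is a constant $M$ such that, for all $k$ and all $u\in U$ with $x\in X^{(k)}$,*

$$G_i^{(k)}(u)\le F_i(u)+M\|x-x^{(k)}\|^2,\qquad i=0,\dots,m. \tag{5.1}$$

*Proof.* The Hessians in $x$ of $v_i-f_i$ and $w_i$ are bounded on the compact set $D$, and those of $w_i$ are uniformly positive definite there. Apply Taylor's formula on the segment from $\xi$ to $x$, which lies in $X(\xi,\sigma)$. By (4.2b), this gives constants $\kappa,\tau>0$ such that, on $D$ and for all $i$,

$$|v_i-f_i|\le\kappa\|x-\xi\|^2,\qquad \tau\|x-\xi\|^2\le w_i\le\kappa\|x-\xi\|^2. \tag{5.2}$$

Thus $g_i^{(k,\ell)}\ge f_i$ on $X^{(k)}$ whenever $\rho_i^{(k,\ell)}\ge\kappa/\tau$, so (4.3) raises a parameter only when it is below $\kappa/\tau$. Each inner iteration multiplies at least one of these positive parameters by at least $1.1$ and lowers none. This proves the first claim.

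By (4.3) and (4.4), it also follows that no parameter ever exceeds $R=\max\{1,\ 10\kappa/\tau,\ \rho_0^{\min},\dots,\rho_m^{\min}\}$. The upper bounds in (5.2) now give (5.1) with $M=\kappa(1+R)$. $\square$

*Proof of Theorem 5.1.* All iterates are feasible, since $u^{(1)}$ is feasible and (3.2) gives $F_i(u^{(k+1)})\le G_i^{(k)}(u^{(k+1)})\le0$ for $i\ge1$. Next, if $u$ is feasible in the accepted subproblem of outer iteration $k$, then (3.2), the optimality of $u^{(k+1)}$, and (5.1) give

$$F_0(u^{(k+1)})\le G_0^{(k)}(u^{(k+1)})\le G_0^{(k)}(u)\le F_0(u)+M\|x-x^{(k)}\|^2. \tag{5.3}$$

By (5.1), the choice $u=u^{(k)}$ is allowed. Hence $F_0(u^{(k)})$ is nonincreasing, and the iterates stay in a compact level set.

Let $u^*$ be a cluster point of the iterates. It is feasible, and

$$F_0(u^*)\le F_0(u^{(k)})\quad\text{for all }k. \tag{5.4}$$

Suppose that $u^*\notin\Omega$. Take $h$ from Proposition 2.1 and put $u=u^*+th$. As $t\downarrow0$,

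$$F_i(u)+M\|x-x^*\|^2=F_i(u^*)+t\,\nabla F_i(u^*)h+o(t),\qquad i=0,\dots,m.$$

The coefficient of $t$ is negative for the objective and for the active constraints, while $F_i(u^*)<0$ for the other constraints. We can therefore fix $t>0$ so small that $u\in U$ and, for $\xi=x^*$,

$$
\begin{aligned}
\|x-\xi\|&<r,\\
F_i(u)+M\|x-\xi\|^2&<0,\qquad i=1,\dots,m,\\
F_0(u)+M\|x-\xi\|^2&<F_0(u^*).
\end{aligned}
\tag{5.5}
$$

These inequalities are strict, so with $u$ fixed they hold for all $\xi$ near $x^*$, and in particular for $\xi=x^{(k)}$ with some $k$. By (4.1) and (5.1), the first two lines show that $u$ is feasible in the accepted subproblem of outer iteration $k$. The third line and (5.3) then give $F_0(u^{(k+1)})<F_0(u^*)$, contradicting (5.4).

Thus the iterates are bounded and all their cluster points lie in $\Omega$, which is therefore nonempty. A subsequence staying at distance at least $\varepsilon>0$ from $\Omega$ would have a cluster point outside $\Omega$, so the distance tends to zero. $\square$

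*Remark.* In [11], the method is stopped if $u^{(k+1)}=u^{(k)}$. This can happen only at a KKT point. Indeed, if $u^{(k)}\notin\Omega$, the construction of (5.5) applies with $u^*=u^{(k)}$ and $\xi=x^{(k)}$, and (5.3) gives $F_0(u^{(k+1)})<F_0(u^{(k)})$.

## 6. Conclusions

Svanberg's convergence theorem has been proved for the whole class of CCSA methods, with no added assumption. Each feature of the method has one role in the argument. The acceptance test gives feasibility and descent, the updating rule gives a uniform quadratic bound on the overestimation, and the artificial variables turn the direction from Farkas' lemma into a strictly feasible one. The subproblems enter only through the fact that an optimal solution is feasible and at least as good as any other feasible point.
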